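\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{question}{Question}

\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\boxof}{box}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Start}{\mathsf{Start}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\Acc}{\mathsf{Acc}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\Up}{\mathsf{Up}}
\newcommand{\Down}{\mathsf{Down}}
\newcommand{\Exit}{\mathsf{Exit}}

\title{Anticipating two learners: approximating the optimal long-run utility against multiplicative weights is undecidable in zero-sum team games}
\author{Claude}
\date{Autonomous unpublished manuscript}

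\begin{document}
\maketitle

\begin{abstract}
An agent that knows how its opponent learns can plan around that opponent's future behavior. In a zero-sum game against one learner that runs the Replicator Dynamics, Assos, Dagan and Daskalakis showed that such planning is easy: a constant strategy is optimal, and a convex program finds it. We show that a second learner makes the long-run problem undecidable, even approximately. We study zero-sum games between an optimizer and a team of two learners that share a utility function. Each learner runs its own copy of Multiplicative Weights Update (MWU) or of the Replicator Dynamics, with full-information feedback, a uniform start and a common step size $\eta\le1$. Utilities lie in $[-1,1]$, and the optimizer has only two actions. For every $\epsilon\in(0,1)$ there is a fixed game size for which no algorithm distinguishes two cases: the optimizer can earn at least $1-\epsilon$ per round in the long run, or its total utility never exceeds $1/\eta$. Constant strategies earn at most $1/\eta$ in both cases. When the learners' action sets may grow, we also show that it is NP-hard to distinguish an optimal utility of at least $(1-\epsilon)T$ from one of at most $\epsilon T$. This holds for every $\epsilon<1/2$, a polynomial horizon $T$, and step size $T^{-a}$ for any fixed rational $a\in[0,1)$.
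\end{abstract}

\section{Introduction}

Bidders, sellers and automated defenders often delegate their repeated decisions to online learning algorithms. These algorithms are predictable, and a strategic agent can profit from predicting them \cite{BMSW18,DSS19}. Most of the theory concerns one strategic agent, the \emph{optimizer}, and one \emph{learner}. In applications, however, the other side often consists of several agents that have a common goal and learn separately.

Assos, Dagan and Daskalakis \cite{ADD24} asked how an agent should play when it can predict the learners around it, and whether its best plan can be computed. They solved the zero-sum case for one learner in continuous time, and listed settings with more agents among their open directions. We study the smallest such setting.

\paragraph{Setting.}
An optimizer plays a repeated game against two learners. Each round yields the optimizer a utility $U$, which depends on all three actions, and yields each learner $-U$. This is a \emph{zero-sum team game} \cite{vSK97}. Each learner observes what each of its own actions would have earned, and updates its strategy by multiplicative weights. The optimizer knows the game and the update rule, so it faces no uncertainty.

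\paragraph{One learner.}
Against a single learner with $m$ actions that runs the Replicator Dynamics with step size $\eta$, some constant strategy is optimal. The optimal utility up to time $T$ lies between $T\Val$ and $T\Val+\ln(m)/\eta$, where $\Val$ is the minmax value, and passing to MWU adds at most $\eta T/2$ \cite{ADD24}. For the usual step sizes, the long-run utility per round is therefore the solution of a linear program.

\paragraph{Two learners.}
There are reasons to expect a team to behave simply as well. Approximate Nash equilibria of zero-sum team games can be computed efficiently \cite{AKP23}. Moreover, a constant strategy of the optimizer leaves the learners in a game of identical interests, where the Replicator Dynamics never decrease the common utility \cite{HS98}. On the other hand, two learners can settle on a pair of actions that is bad for both, because neither gains from leaving it alone. An optimizer would like to lead them to such a pair.

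\begin{question}\label{q:long}
Given a zero-sum team game with two learners, can one compute, or at least estimate, how much the optimizer can earn per round in the long run?
\end{question}

\begin{question}\label{q:short}
For a given horizon, can an efficient optimizer secure a fixed fraction of the best possible utility?
\end{question}

We give a negative answer to Question~\ref{q:long} in Section~\ref{sec:undec} and, assuming $\mathrm P\ne\mathrm{NP}$, to Question~\ref{q:short} in Section~\ref{sec:np}.

\subsection{Preliminaries}

In all of our games the optimizer has two actions, $0$ and $1$. We identify its mixed strategy with the probability $x\in[0,1]$ of action $1$. Functions of actions are extended multilinearly to mixed strategies.

\begin{definition}[Zero-sum team game]
A game of size $2\times m_1\times m_2$ is a function $U\colon\{0,1\}\times\mathcal B_1\times\mathcal B_2\to[-1,1]$ with rational values, where $|\mathcal B_i|=m_i$. The optimizer's utility is $U$, and the utility of each learner is $-U$.
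\end{definition}

Giving each learner $-U/2$, so that the three utilities sum to zero, would only rescale the step size.

\begin{definition}[Historical rewards]
If the three agents play $x(t)$, $y_1(t)$ and $y_2(t)$, the historical rewards of the learners are the vectors
\[
h_1(t)=-\int_0^tU(x(t'),\cdot\,,y_2(t'))\,dt',\qquad h_2(t)=-\int_0^tU(x(t'),y_1(t'),\cdot\,)\,dt'.
\]
\end{definition}

\subsection{Algorithms for the learners}

Let $\softmax(h)$ be the distribution with entries proportional to $e^{h_b}$. Both learners use the same step size $\eta\in(0,1]$.

\begin{definition}[Replicator Dynamics]
The optimizer chooses a measurable function $x(t)$, and learner $i$ plays $y_i(t)=\softmax(\eta h_i(t))$.
\end{definition}

\begin{definition}[MWU]
The optimizer chooses a function $x(t)$ that is constant on each round $[n,n+1)$, and learner $i$ plays $y_i(t)=\softmax(\eta h_i(\lfloor t\rfloor))$.
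\end{definition}

In both models $x$ determines the entire play. We write
\[
R^*(U,\eta,T)=\sup_x\int_0^TU(x(t),y_1(t),y_2(t))\,dt .
\]
A strategy is \emph{pure} if it plays a single action throughout each round. Unless we name one of the two models, our statements hold for both.

\subsection{Our results}

\subsubsection{The long run}

\begin{theorem}[informal]\label{thm:inf1}
For every $\epsilon\in(0,1)$ there are constants $m_1,m_2$ such that no algorithm, given a game of size $2\times m_1\times m_2$, distinguishes between the following cases:
\begin{itemize}
\item $R^*(U,\eta,T)\ge(1-\epsilon)T-C_U/\eta$ for all $\eta\in(0,1]$ and $T$, where $C_U$ depends only on the game;
\item $R^*(U,\eta,T)\le1/\eta$ for all $\eta\in(0,1]$ and $T$.
\end{itemize}
In both cases the learners have a pair of actions that holds the optimizer to utility at most $0$, and every constant strategy earns at most $1/\eta$ in total.
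\end{theorem}

The formal statements are Theorem~\ref{thm:sim} and Corollary~\ref{cor:undec}. The gap covers almost the whole range between $0$, which the team could enforce, and the largest possible utility. Neither the number of learners nor the number of optimizer actions can be lowered: one learner gives the tractable problem of \cite{ADD24}, and an optimizer with one action has nothing to plan.

\subsubsection{Polynomial horizons}

\begin{theorem}[informal]\label{thm:inf2}
Fix $\epsilon\in(0,1/2)$ and a rational $a\in[0,1)$, and let $\eta=T^{-a}$. Given a game of size $2\times m_1\times m_2$ and a horizon $T$ in unary, it is NP-hard to distinguish $R^*\ge(1-\epsilon)T$ from $R^*\le\epsilon T$.
\end{theorem}

This is restated as Theorem~\ref{thm:np} and Corollary~\ref{cor:np}. It includes the standard step size $T^{-1/2}$.

\paragraph{What the second learner changes.}
The state of one learner depends only on how often each action of the optimizer was played. With two learners the order matters. An action that learner~2 almost never plays still accumulates historical reward, and this reward can keep a permanent account of what learner~1 did. We arrange that the account can be brought to a positive balance only if the optimizer carries out a correct accepting computation. A positive balance then lets the optimizer lock the team into a bad pair of actions. The difficulty is that the learners share one utility function, so any influence of learner~1 on learner~2 also acts in reverse. The optimizer has unlimited time to use this reverse influence to corrupt the computation. Section~\ref{sec:amp} bounds its total effect over all time.

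\paragraph{Limitations.}
The constants $m_1,m_2$ in Theorem~\ref{thm:inf1} are very large. Our games contain duplicated actions and rely on exact relations between utilities, so we make no claim about generic games. The proofs use the exponential form of the updates and do not cover arbitrary mean-based learners.

\subsection{Related Work}

\paragraph{Optimizing against one learner.}
Braverman et al.~\cite{BMSW18} and Deng et al.~\cite{DSS19} showed that mean-based learners can be exploited beyond the Stackelberg value. The zero-sum analysis of \cite{ADD24} was extended to Follow-the-Regularized-Leader in \cite{SV26a}. On the negative side, \cite{ADD24} proved NP-hardness against fictitious play in general-sum games, and Ahmadi et al.~\cite{ABCD26} strengthened this and extended it to zero-sum games. Closest to Theorem~\ref{thm:inf2}, Assos, Dagan and Rajaraman \cite{ADR25} showed that approximating the optimum against MWU within $cT$ is NP-hard, for a small constant $c$. Later work treats mixed strategies of the optimizer \cite{SV26b} and games of rank one \cite{Ove26}. These three results concern one learner in general-sum games. Ours need a second learner, and in exchange give undecidability, a nearly maximal gap, a zero-sum game and an optimizer with two actions.

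\paragraph{Several learners.}
Cai et al.~\cite{CWWZ23} design auctions for several no-regret buyers, and Zhang et al.~\cite{ZFA24} steer learners to an equilibrium using payments. D'Andrea \cite{DAn22} shows that the Stackelberg guarantee for one learner can fail for several. Collina et al.~\cite{CFLW26} study when several learners are jointly non-manipulable.

\paragraph{Undecidability in dynamics and planning.}
Andrade, Frongillo and Piliouras \cite{AFP23} showed that the Replicator Dynamics in general matrix games can simulate Turing machines, which makes reachability undecidable. There the learning dynamics compute on their own. Our learners have identical interests and start from the uniform distribution, and our upper bound on the utility has to hold against every strategy of the optimizer. Approximate planning is also undecidable in partially observable Markov decision processes \cite{MHC03}, where the planner does not know the state. We borrow the encoding of Turing machines by piecewise affine maps from \cite{Moo90,KCG94}. We also use interval arithmetic \cite{Moo66} and the quadratic scoring rule \cite{Bri50}.

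\section{Turning a bounded amount of credit into linear utility}\label{sec:amp}

\subsection{Inspection games}

Both reductions go through an auxiliary game between the optimizer and two learners, called the inspector and the selector. The optimizer collects \emph{credit}, which has no effect on the learners.

\begin{definition}[Inspection game]
An inspection game consists of finite action sets $I$ for the inspector and $J$ for the selector, a common payoff $F\colon\{0,1\}\times I\times J\to\mathbb Q$, and a credit function $C\colon\{0,1\}\times I\to[-1,1]\cap\mathbb Q$. Let $\kappa=e^3$. A \emph{run} is a triple of measurable functions $x(t)\in[0,1]$, $\mu(t)\in\Delta(I)$, $\nu(t)\in\Delta(J)$ on $[0,\infty)$ with the following property. Define the \emph{scores}
\[
S_\alpha(t)=\int_0^tF(x,\alpha,\nu),\qquad S_j(t)=\int_0^tF(x,\mu,j).
\]
Then each entry of $\mu(t)$ is within a factor $\kappa$ of the same entry of $\softmax((S_\alpha(t))_{\alpha\in I})$, and likewise for $\nu(t)$. We write
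\[
X(t)=\int_0^tx,\qquad\rho(t)=\frac{X(t)}t,\qquad Y(t)=\int_0^tC(x,\mu).
\]
\end{definition}

Thus $\rho$ is the empirical frequency of action $1$, and $Y$ is the accumulated credit. A triple that has the above property up to some time can be extended to a run, by continuing with the exact softmax distributions.

\begin{definition}[Sound and profitable games]
A strategy $x$ is \emph{harmless} if, in every run with this $x$, we have $Y(t)\le1$ whenever $\rho(t)<1/10$. The game is \emph{sound} if every strategy is harmless.

The game is \emph{$(\Lambda,\tau)$-profitable} if for every $\Delta\in(0,1]$ the optimizer has a policy as follows. At each multiple of $\Delta$ it selects, based on the past of the run, an action for the next $\Delta$ time units. In every run that follows the policy, the time $t_1=\inf\{t>0:\rho(t)<1/10\}$ is at most $\tau$, and $x(t)=0$ and $Y(t)\ge\Lambda$ for all $t\ge t_1$.
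\end{definition}

\subsection{From inspection games to team games}

\begin{proposition}\label{prop:amp}
Let $\epsilon\in(0,1)$ be rational. Take an inspection game and an integer $Q\ge3+\max|F|$, and let $M=\lceil1000Q/\epsilon\rceil$. In time polynomial in $M$ and in the size of the inspection game, one can construct a zero-sum team game $U$ with $m_1=2|I|(4000M+1)$ and $m_2=|J|(4000M+1)$. Some pair of learner actions holds the optimizer to utility at most $0$, and for all $\eta\in(0,1]$ and $T$:
\begin{enumerate}
\item[(a)] If the inspection game is sound, then $R^*(U,\eta,T)\le1/\eta$. If only the constant strategies are known to be harmless, the same bound holds for constant strategies.
\item[(b)] If it is $(100M,\tau)$-profitable, then a pure strategy earns at least $(1-\epsilon)T-2000M\tau/\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof sketch]
We give the learners three extra bits. The \emph{ledger} $f$ of learner~2 records the credit minus a \emph{debt}. The debt is large while $\rho\ge1/10$, so the ledger is then almost never on and does not disturb the inspector. The optimizer repays the debt by playing action $0$. The \emph{wall} $u$ of learner~1 charges the ledger whenever the debt is small, which prevents the optimizer from overpaying or from lingering there. With enough credit, the ledger turns on before the wall reacts. This turns on the \emph{lock} $\ell$ of learner~1. Action $1$ pays the optimizer whenever $f$ or $\ell$ is on, so neither learner can then escape alone.
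\end{proof}

\begin{proof}
\textbf{The game.}
An action of learner~1 is a triple $(\alpha,u,\ell)$ and an action of learner~2 is a pair $(j,f)$, where $\alpha\in I$, $j\in J$ and $u,\ell,f\in\{0,1\}$. The value $0$ of $\ell$, and the value $0$ of $f$, each come in $4000M$ identical copies. Let $\omega=\ln(4000M)$. Since $M\ge3000$, we have $16\le\omega\le M$. Let $d(1)=1$ and $d(0)=-1/100$, and define
\[
G=Q+F(x,\alpha,j)+fC(x,\alpha)-u\,d(x)-fu+MH,
\]
where
\[
H=\begin{cases}-f-\ell+(1+\epsilon/4)f\ell&\text{if }x=1,\\ f/100-fu/2+\ell(f-1/2)&\text{if }x=0.\end{cases}
\]
We have $|H|\le1$ and $H\ge-f-\ell$, and the remaining terms of $G$ sum to a number in $[0,2Q]$. Set $D=M+2Q$ and $U=-G/D$. Then $|U|\le1$ and
\begin{equation}\label{eq:Ubound}
U\le M(f+\ell)/D .
\end{equation}
In particular, $U\le0$ when $f=\ell=0$.

\textbf{The dynamics.}
Rescale time so that a round has length $\Delta=\eta/D$. Then $\eta h_i$ is the integral of $G$. Every term of $G$ involves at most one coordinate of each learner. Hence historical rewards are additive over coordinates, and each learner plays a product distribution. Let $\mu,\nu$ be the distributions of $\alpha,j$, and let $p_u,p_\ell,p_f$ be the probabilities that the three bits equal $1$. Define the debt $s(t)=\int_0^td(x)$, and note that
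\begin{equation}\label{eq:debt}
\rho(t)\ge1/10\quad\Longrightarrow\quad s(t)\ge t/11 .
\end{equation}
Under the Replicator Dynamics, the log-odds of the three bits are
\begin{align*}
W_u(t)&=-s(t)-\int_0^tp_f\bigl(1+\tfrac M2(1-x)\bigr),\\
W_\ell(t)&=-\omega+M\int_0^t\Bigl[x\bigl((1+\tfrac\epsilon4)p_f-1\bigr)+(1-x)\bigl(p_f-\tfrac12\bigr)\Bigr],\\
W_f(t)&=-\omega+Y(t)-Ms(t)-\int_0^tp_u\bigl(1+\tfrac M2(1-x)\bigr)+M\int_0^tp_\ell\bigl(1+\tfrac\epsilon4x\bigr).
\end{align*}
MWU uses the values from the start of the current round. Within a round, a difference of two entries of $\eta h_i$ changes by at most $2$. So in both models each bit satisfies
\[
e^{W-2}\le\frac p{1-p}\le e^{W+2},
\]
and the lag changes a ratio of two entries of $\mu$, or of $\nu$, by a factor of at most $e^2$.

Call $t$ \emph{quiet} if $M\int_0^tp_f\le1/2$. The following hold up to any quiet time.
\begin{itemize}
\item The triple $(x,\mu,\nu)$ is an initial segment of a run. Indeed, the exponent of $j$ is $S_j$, and the exponent of $\alpha$ differs from $S_\alpha$ by at most $\int p_f\le1/2$. Together with the lag, this changes a ratio of two probabilities by a factor of at most $e^3$. The same factor then bounds the change in each probability.
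\item $W_\ell(t)\le-\omega+1-Mt/2$, because the integrand in $W_\ell$ is at most $2p_f-1/2$. Therefore $M\int p_\ell\le2e^{3-\omega}\le1/2$, and the last term of $W_f$ is at most $1$.
\item $W_u\ge-s-1/2$. Therefore $p_u\ge e^{-s_+}/14$, where $s_+=\max(s,0)$.
\end{itemize}
By the third item, whenever $s\le0$ we have $-s'\le(1-x)/100\le(1-x)p_u/2$. Integrating from the last zero of $s$ gives $-s-\frac12\int(1-x)p_u\le-s_+$. Consequently, at every quiet time,
\begin{equation}\label{eq:ledger}
W_f(t)\le-\omega+1+Y(t)-Ms_+(t)-\int_0^tp_u .
\end{equation}

\textbf{Part (a).}
Suppose that the rescaled strategy is harmless. If $\rho(t)\ge1/10$ then $Y(t)\le t\le11s(t)$ by \eqref{eq:debt}. So $Y\le1+11s_+$ at all quiet times, and \eqref{eq:ledger} gives
\[
p_f(t)\le e^{4-\omega}e^{-s_+(t)}e^{-\int_0^tp_u}\le14e^{4-\omega}\,p_u(t)\,e^{-\int_0^tp_u}.
\]
The function $p_u(t)e^{-\int_0^tp_u}$ has integral at most $1$. Hence $M\int_0^tp_f\le14e^4/4000<1/5$ at every quiet time. By continuity, all times are quiet. By \eqref{eq:Ubound}, the total utility in the original time scale is at most $(M/\eta)\int_0^\infty(p_f+p_\ell)\le1/\eta$.

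\textbf{Part (b).}
The optimizer follows the profitable policy until time $t_1$, plays $0$ until a time $t_3$ defined below, and plays $1$ afterwards. Since the dynamics are deterministic, this is a pure strategy.

\emph{Until $t_1$ the ledger is off.}
At quiet times before $t_1$, \eqref{eq:debt} and \eqref{eq:ledger} give $W_f(t)\le-\omega+1-t$, so that $M\int p_f\le e^3/4000<0.01$. The play therefore stays quiet while $\rho\ge1/10$, and the guarantees of the policy apply. In particular $100M\le Y(t_1)\le t_1\le\tau$. It follows that $s(t_1)>10$ and $W_f(t_1)<-10$.

\emph{The ledger turns on before the wall does.}
After $t_1$ the debt falls at rate $1/100$. We always have $W_u\le-s$. Also,
\begin{equation}\label{eq:grow}
x=0\ \text{ and }\ W_u\le-9\quad\Longrightarrow\quad W_f'\ge-1+\frac M{100}-Me^{-7}\ge\frac M{200}.
\end{equation}
Let $t_2\le101t_1$ be the first time after $t_1$ at which $W_f=-10$ or $s=10$. On $[t_1,t_2]$, \eqref{eq:grow} applies and $W_f\le-10$, so $M\int_{t_1}^{t_2}p_f\le200e^{-8}<0.1$. Thus $t_2$ is quiet and $Y(t_2)\ge100M$. From $p_u\le e^{2-s}$ we get $\int_0^{t_2}p_u\le11e^2+100e^{-8}\le82$. If $s(t_2)$ were $10$, we would have
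\[
W_f(t_2)\ge-\omega+100M-10M-82M>0,
\]
which is impossible. Hence $W_f(t_2)=-10$ and $s(t_2)>10$.

\emph{The lock turns on.}
On $[t_2,t_2+1]$ we have $s\ge9$, so \eqref{eq:grow} gives $W_f(t_2+1)\ge5$. Whenever $x=0$ and $W_f\ge5$, we have $p_f>0.95$, so $W_u$ decreases and $W_\ell'\ge M/4$. The conditions $W_u\le-9$ and $W_f\ge5$ therefore maintain each other for as long as action $0$ is played. Let $t_3$ be the first multiple of $\Delta$ after $5(t_2+1)+200$, so that $t_3\le600\tau$. Since $W_\ell(t_2+1)\ge-\omega-M(t_2+1)$, both $W_f(t_3)$ and $W_\ell(t_3)$ are at least $M$.

\emph{Both stay on.}
From now on $x=1$. While $W_f,W_\ell\ge M$ we have $p_f,p_\ell\ge1-\epsilon/16$, and then
\[
W_f',\,W_\ell'\ \ge\ M\bigl((1+\tfrac\epsilon4)(1-\tfrac\epsilon{16})-1\bigr)-2\ \ge\ \frac{M\epsilon}8-2\ >\ 0 .
\]
So these bounds persist. When $f=\ell=1$, the optimizer receives at least $(M(1-\epsilon/4)-2Q)/D\ge1-\epsilon/2$. This event has probability at least $1-\epsilon/8$, so the expected utility is at least $1-\epsilon$. Each of the $Dt_3/\eta$ earlier rounds falls short of $1-\epsilon$ by at most $2$, and $2Dt_3\le2000M\tau$.
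\end{proof}

\subsection{Steering with one frequency}\label{sec:steer}

With only two actions, the optimizer will use $\rho$ as a dial. We record three facts.

First, \emph{the dial turns slowly}. If $\rho$ rises by $h$ between times $t'<t''$, then
\begin{equation}\label{eq:cross}
X(t'')-X(t')=\rho(t'')t''-\rho(t')t'\ge ht' .
\end{equation}
Symmetrically, if $\rho$ falls by $h$, then action $0$ is played for a total time of at least $ht'$.

Second, \emph{a learner can read the dial}. Suppose that an action has a \emph{position} $r\in[0,1]$ and receives the payoff $-(x-r)^2$ when the optimizer plays $x\in\{0,1\}$. Up to time $t$ it accumulates
\begin{equation}\label{eq:brier}
-t(\rho-r)^2-t\rho(1-\rho).
\end{equation}
This favors the actions whose positions are nearest to $\rho$.

Third, \emph{the optimizer can set the dial}. To \emph{hold at $r$}, it plays $1$ in the next step of length $\Delta$ if $X(t)\le rt$, and $0$ otherwise. This preserves the inequality $|X(t)-rt|\le\Delta$, so that $|\rho-r|\le1/t$. Holding from time $0$ begins with action $1$, and so also keeps $\rho\ge r/2$. To \emph{move to $r$}, the optimizer repeats the one action that pushes $\rho$ towards $r$, until the end of the step in which $\rho$ reaches $r$. Afterwards $|X(t)-rt|\le\Delta$. For $r\in[0.1,0.9]$ and $t\ge1$, a move multiplies the elapsed time by $O(1)$.

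\section{An impossibility result for the long-run utility}\label{sec:undec}

Fix step sizes $\eta_T\in(0,1]$ with $\eta_TT\to\infty$, such as a constant or $T^{-1/2}$.

\begin{problem}[Long-Run Utility with gap $\epsilon$]
Given a game $U$, answer YES if $\liminf_TR^*(U,\eta_T,T)/T\ge1-\epsilon$, and NO if $\limsup_TR^*(U,\eta_T,T)/T\le0$. One of the two is promised to hold.
\end{problem}

\begin{theorem}\label{thm:sim}
Fix a nondeterministic Turing machine $\mathcal M$ and a rational $\epsilon\in(0,1)$. There are constants $m_1,m_2,c_0$ and a polynomial-time map from inputs $w$ to games $U_w$ of size $2\times m_1\times m_2$ such that, for all $\eta\in(0,1]$ and $T$:
\begin{enumerate}
\item[(a)] If $\mathcal M$ does not accept $w$, then $R^*(U_w,\eta,T)\le1/\eta$.
\item[(b)] If $\mathcal M$ accepts $w$ in $k$ steps, then a pure strategy earns at least $(1-\epsilon)T-2^{c_0(k+1)}/\eta$.
\item[(c)] In either case, some pair of learner actions holds the optimizer to utility at most $0$, and every constant strategy earns at most $1/\eta$.
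\end{enumerate}
\end{theorem}

Taking $\mathcal M$ to be a machine that accepts the halting set, we obtain:

\begin{corollary}\label{cor:undec}
For every $\epsilon\in(0,1)$ there are $m_1,m_2$ such that Long-Run Utility with gap $\epsilon$ is undecidable for games of size $2\times m_1\times m_2$.
\end{corollary}

\begin{proof}[Proof sketch of Theorem~\ref{thm:sim}]
We construct an inspection game in which the inspector's scores store two registers, $a$ and $b$. Each register describes a configuration of $\mathcal M$. By turning the dial, the optimizer makes the selector edit $a$ when $\rho$ is high and $b$ when $\rho$ is low. On the way up, the inspector checks that $b$ follows from $a$. On the way down, it checks that $a$ follows from $b$ or is the initial configuration, and the latter earns credit. To bring $\rho$ below $1/10$, the optimizer must show an accepting configuration. By \eqref{eq:cross}, skipping one check costs a constant fraction of the elapsed time, which outweighs all the credit earned so far.

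The selector gives positive probability to every action, so a register is never completely frozen. We therefore let a register describe a box around a configuration, and make sure that unintended edits can only enlarge the box.
\end{proof}

In the rest of this section, constants in $O(\cdot)$ depend only on $\mathcal M$.

\subsection{Certificates for computations}

By a \emph{cone} we mean a set defined by finitely many strict inequalities $g>0$, where each $g$ is a rational linear form. A point lies in it with \emph{slack} $\gamma$ if all of these forms are at least $\gamma$.

\begin{lemma}\label{lem:cert}
There are cones $\Start,\Acc\subseteq\R^8$ and a union of cones $\Next\subseteq\R^8\times\R^8$, defined by a fixed number of forms with coefficients of magnitude $O(1)$. Only $\Start$ depends on $w$, and it is computable from $w$ in polynomial time. They satisfy the following.
\begin{enumerate}
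\item[(a)] If $\mathcal M$ does not accept $w$, there is a set $\Inv\supseteq\Start$, disjoint from $\Acc$, such that $z\in\Inv$ implies $z'\in\Inv$ whenever $(z,z')\in\Next$ or $z'\ge z$ coordinatewise.
\item[(b)] If $\mathcal M$ accepts $w$ within $k$ steps, there are $z_0,\dots,z_k$ of norm $O(1)$ and $\gamma=2^{-O(k+1)}$ such that $z_0\in\Start$, $z_k\in\Acc$, and each $(z_i,z_{i+1})$ lies in one of the cones of $\Next$, all with slack $\gamma$. Moreover, every cone of $\Next$ has a form that is at most $-\gamma$ at $(0,z_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We take $\mathcal M$ to have one tape, integer states, a single accepting state, and alphabet $\{0,\dots,\sigma-1\}$ with blank $0$. Encode a half-tape $c_0c_1\cdots$ by $\sum_ic_i(4\sigma)^{-i}$, which lies in $[c_0,c_0+1/4)$. The \emph{code} of a configuration is $v=(v_0,v_1,v_2,v_3)$. Here $v_0=1$, $v_1$ is the state, $v_2$ encodes the tape to the left of the head, read leftwards, and $v_3$ encodes the tape from the head rightwards.

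A \emph{rule} $\theta$ consists of a transition, from state $q$ reading $c$, together with the symbol $c'$ to the left of the head. Let
\[
K_\theta=\bigl\{v:\ |v_1-qv_0|<v_0/2,\ \ |v_2-c'v_0|<v_0/2,\ \ |v_3-cv_0|<v_0/2\bigr\}.
\]
A code lies in $K_\theta$ exactly when $\theta$ applies, and it then has slack $1/4$. The rule acts on codes by a linear map $P_\theta$. If it writes $c''$ and enters state $q'$, then $P_\theta v$ equals
\begin{align*}
&\bigl(v_0,\ q'v_0,\ c''v_0+v_2/(4\sigma),\ 4\sigma(v_3-cv_0)\bigr)&&\text{for a move to the right},\\
&\bigl(v_0,\ q'v_0,\ 4\sigma(v_2-c'v_0),\ c'v_0+(v_3-cv_0+c''v_0)/(4\sigma)\bigr)&&\text{for a move to the left}.
\end{align*}
Add an idle rule whose map is the identity and whose cone $K_{\rm acc}$ tests only that the state is accepting.

For $z=(z^+,z^-)\in\R^4\times\R^4$, let $\boxof(z)=\prod_i[-z_i^-,z_i^+]$. Its $16$ \emph{corners} are linear functions of $z$, and we define them by the same formulas when the box is empty. Let $v^w$ be the initial code, and let $\lambda(z)=(z_0^+-z_0^-)/2$. Define:
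\begin{itemize}
\item $z\in\Start$ if $\lambda(z)>0$ and $\lambda(z)v^w$ lies in the interior of $\boxof(z)$;
\item $z\in\Acc$ if all corners of $z$ lie in $K_{\rm acc}$;
\item $(z,z')\in\Next$ if, for some rule $\theta$, all corners of $z$ lie in $K_\theta$ and $P_\theta$ maps them into the interior of $\boxof(z')$.
\end{itemize}

For (a), let $\Inv$ consist of all $z$ whose box contains a positive multiple of the code of a reachable configuration. It contains $\Start$, and increasing $z$ enlarges the box. A nonempty box is the convex hull of its corners. Hence $\Inv$ is closed under $\Next$, and it meets $\Acc$ only if an accepting configuration is reachable.

For (b), pad an accepting computation to exactly $k$ steps with the idle rule. Let $P\ge1$ bound the $\ell_\infty$ operator norms of the maps $P_\theta$. Let $z_i$ describe the cube of radius $r(2P)^{i-k}$ around the $i$-th code, where $r\le1/8$ is a sufficiently small constant. The required memberships then hold with slack $\gamma=r(2P)^{-k}$. Finally, at $(0,z_0)$ every cone of $\Next$ requires the origin to lie in $\boxof(z_0)$. This fails by at least $7/8$ in the coordinate $v_0$.
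\end{proof}

\subsection{The inspection game}

\paragraph{The selector.}
The selector has the $19$ actions below. Each action $j$ has a position $r_j$ and two vectors $a^j,b^j\in\R^8$. We write $\mathbf 1$ for the all-ones vector and $e_1,\dots,e_8$ for the unit vectors.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
action $j$&$r_j$&$a^j$&$b^j$\\\hline
$A_i$, $1\le i\le8$&$0.75+i/200$&$-e_i$&$0$\\\hline
$A_0$&$0.75$&$500\cdot\mathbf 1$&$0$\\\hline
idle&$0.5$&$0$&$0$\\\hline
$B_0$&$0.25$&$0$&$500\cdot\mathbf 1$\\\hline
$B_i$, $1\le i\le8$&$0.25-i/200$&$0$&$-e_i$\\\hline
\end{tabular}
\end{center}
Let $\xi(x,j)=(1,\ x,\ xa^j,\ (1-x)b^j)$. The \emph{state} of a run is
\[
\zeta(t)=\int_0^t\xi(x,\nu)=\bigl(t,\ X(t),\ a(t),\ b(t)\bigr).
\]
Register $a$ changes only under action $1$, and register $b$ only under action $0$.

\paragraph{The inspector.}
Consider seven conditions on the state. Three of them are the \emph{zones}
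\[
\Up:\ 0.55t<X<0.6t,\qquad\Down:\ 0.4t<X<0.45t,\qquad\Exit:\ 0.1t<X<0.15t .
\]
The other four are $\Start(a)$, $\Acc(a)$, $\Next(a,b)$ and $\Next(b,a)$. Each condition is a Boolean formula in inequalities $g(\zeta)>0$ with $g$ linear. Let $\mathcal G$ be the disjoint union of the seven lists of forms, and let $I=\{0,1\}^{\mathcal G}$. An action $\alpha\in I$ \emph{reports} a condition if the formula is true when each inequality $g>0$ is assigned the truth value $\alpha_g$.

\paragraph{The payoff.}
Let $\beta=O(1)$ be an integer that bounds $\sum_g|g(\xi(x,j))|$ for all $x$, $j$ and $w$. Set $\Gamma=10^5(2\beta+1)$ and
\[
F(x,\alpha,j)=-\Gamma(x-r_j)^2+\sum_{g\in\mathcal G}\alpha_g\,g(\xi(x,j)).
\]
Up to a term that does not depend on $\alpha$, the score $S_\alpha(t)$ equals $\sum_g\alpha_gg(\zeta(t))$. So $\mu(t)$ is within a factor $\kappa$ of the product distribution $\pi_t$ given by
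\begin{equation}\label{eq:bits}
\pi_t(\alpha_g=1)=\frac1{1+e^{-g(\zeta(t))}}.
\end{equation}
In particular, the \emph{truthful} action, which has $\alpha_g=1$ exactly when $g(\zeta(t))>0$, has probability at least $c=2^{-|\mathcal G|}/\kappa$ under $\mu(t)$.

\paragraph{The credit.}
Define four events on pairs $(x,\alpha)$:
\begin{center}
\begin{tabular}{|c|c|l|l|}
\hline
event&$x$&$\alpha$ reports&$\alpha$ reports none of\\\hline
penalty 1&$1$&$\Up$&$\Next(a,b)$\\\hline
penalty 2&$0$&$\Down$&$\Next(b,a)$, $\Start(a)$\\\hline
penalty 3&$0$&$\Exit$&$\Acc(a)$\\\hline
bonus&$0$&$\Down$ and $\Start(a)$&$\Next(b,a)$\\\hline
\end{tabular}
\end{center}
Fix a rational $\delta$ with $0<\delta\le1/(\kappa^2+20/c)$, and note that $20\kappa\delta\le1$. Let
\[
C=\delta\cdot\mathbb 1[\text{bonus}]-\mathbb 1[\text{some penalty}].
\]
Then $Y=\delta E-V$, where $E(t)$ and $V(t)$ are the integrals up to time $t$ of the probabilities of the bonus and of some penalty.

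\begin{lemma}\label{lem:sel}
In every run:
\begin{enumerate}
\item[(i)] $a$ is coordinatewise nondecreasing while $\rho\le0.6$, and so is $b$ while $\rho\ge0.4$;
\item[(ii)] $\|a'(t)\|=O(e^{-t})$ while $\rho\le0.61$, and $\|b'(t)\|=O(e^{-t})$ while $\rho\ge0.39$;
\item[(iii)] if $|\rho(t)-r_j|\le10^{-3}$, then $\nu_j(t)=1-O(e^{-t})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The second term of $F$ contributes at most $\beta t$ in absolute value to each $S_j(t)$. By \eqref{eq:brier},
\[
(\rho-r_{j'})^2\ge(\rho-r_j)^2+10^{-5}\quad\Longrightarrow\quad S_{j'}\le S_j-t\quad\Longrightarrow\quad\nu_{j'}\le\kappa^2e^{-t}\nu_j .
\]
For $\rho\le0.6$ this applies to $j=A_0$ and $j'=A_i$ with $i\ge1$. Since $\kappa^2<500$, we get $a_i'=x(500\nu_{A_0}-\nu_{A_i})\ge0$. For $\rho\le0.61$ it applies when $j$ is idle and $j'$ is any of $A_0,\dots,A_8$, which gives (ii). The claims about $b$ are symmetric. In case (iii) it applies to every $j'\ne j$, because distinct positions are at least $1/200$ apart.
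\end{proof}

\subsection{If the machine does not accept, the game is sound}

\begin{lemma}\label{lem:sound}
Constant strategies are harmless. If $\mathcal M$ does not accept $w$, then all strategies are harmless.
\end{lemma}

\begin{proof}
If $\rho(t)\notin[0.35,0.5]$, then one of the forms of $\Down$ is at most $-t/20$. By \eqref{eq:bits},
\begin{equation}\label{eq:far}
E'(t)\le\kappa e^{-t/20}.
\end{equation}
A constant strategy $x<1/10$ therefore has $Y\le20\kappa\delta\le1$. The other constant strategies never have $\rho<1/10$.

Now assume that $\mathcal M$ does not accept $w$, and take $\Inv$ from Lemma~\ref{lem:cert}. Fix a run and a time $t$ with $\rho(t)<1/10$. Call a time $t_0\in(0,t]$ \emph{anchored} if $\rho(t_0)\in[0.35,0.5]$ and $a(t_0)\in\Inv$.

At a time that is not anchored, either \eqref{eq:far} holds or $a\notin\Start$. In the second case some form of $\Start$ is nonpositive, so $\pi$ reports $\Start(a)$ with probability at most $1/2$. The seven reports are independent under $\pi$. Hence, under $\pi$, the bonus is no more likely than penalty~2, and $E'\le\kappa^2V'$. Times that are not anchored thus contribute at most $20\kappa+\kappa^2V(t)$ to $E(t)$.

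We claim that every anchored time $t_0$ satisfies
\begin{equation}\label{eq:anchor}
V(t)\ge ct_0/20 .
\end{equation}
The claim implies that anchored times contribute at most $20V(t)/c$ to $E(t)$. Then $Y(t)=\delta E(t)-V(t)\le20\kappa\delta\le1$, as required.

Suppose that \eqref{eq:anchor} fails. A \emph{crossing} is a subinterval of $[t_0,t]$ during which $\rho$ passes from one end of a zone to the other while staying inside it. We consider upward crossings of $\Up$, and downward crossings of $\Down$ and $\Exit$. By \eqref{eq:cross}, the optimizer's action in the corresponding penalty is played for time at least $t_0/20$ during a crossing. The truthful action always has probability at least $c$. Since $V(t)<ct_0/20$, we conclude:
\begin{itemize}
\item every crossing of $\Up$ contains a moment with $(a,b)\in\Next$;
\item every crossing of $\Down$ contains a moment with $(b,a)\in\Next$ or $a\in\Start$;
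\item every crossing of $\Exit$ contains a moment with $a\in\Acc$.
\end{itemize}
Start at an anchored time in $[t_0,t]$, and suppose that $\rho$ reaches $0.6$ before time $t$. Until it first does so, $a$ remains in $\Inv$ by Lemma~\ref{lem:sel}(i). A crossing of $\Up$ ends at that moment, so $b$ lies in $\Inv$ at some point of this crossing. Then $b$ remains in $\Inv$ until $\rho$ next equals $0.4$, which happens before time $t$ because $\rho(t)<1/10$. A crossing of $\Down$ ends there. At some point of it $a$ lies in $\Inv$, and it remains there to the end of the crossing. We have arrived at a later anchored time.

Each such cycle lasts at least $t_0/20$. So we eventually find an anchored time after which $\rho<0.6$ until time $t$. Throughout this final period $a\in\Inv$, and hence $a\notin\Acc$. But the period contains a crossing of $\Exit$, a contradiction.
\end{proof}

\subsection{If the machine accepts, the game is profitable}

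\begin{lemma}\label{lem:profit}
For every $\Lambda$ there is a constant $c_1$, depending only on $\mathcal M$ and $\Lambda$, such that if $\mathcal M$ accepts $w$ in $k$ steps, then the game is $(\Lambda,2^{c_1(k+1)})$-profitable.
\end{lemma}

\begin{proof}
We may assume that $k$ is even. Take $z_0,\dots,z_k$ and $\gamma$ from Lemma~\ref{lem:cert}(b). Let $L=2^{c_2(k+1)}$, where $c_2$ is sufficiently large in terms of $\mathcal M$ and $\Lambda$. We identify the selector's actions with their positions.

\emph{Writing a register.}
Suppose that the dial is at $A_8$ at a time $t\ge L$, and let $z$ be one of the vectors $z_0,\dots,z_k$, with coordinates $z[1],\dots,z[8]$. Let $\Omega=\|a(t)\|_\infty+L\|z\|_\infty$, which is $O(t)$. For $i=8,7,\dots,1$, the optimizer moves to $A_i$ and holds there until $a_i\le Lz[i]-\Omega$. It then moves to $A_0$ and holds until $a_1\ge Lz[1]$.

The moves use only action $0$, so they do not change $a$. By Lemma~\ref{lem:sel}(iii), holding at $A_i$ lowers only coordinate $i$, and holding at $A_0$ raises all coordinates equally, up to a total error of $O(e^{-L})$. Each stop overshoots by $O(1)$. The procedure therefore ends with $a=Lz+O(1)$. It multiplies the elapsed time by $O(1)$, and it changes $b$ by $O(e^{-L})$ by Lemma~\ref{lem:sel}(ii). Register $b$ is written in the same way, starting from $B_8$.

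\emph{The policy.}
Hold at $A_8$ until time $L$. After this $b=O(1)$, by Lemma~\ref{lem:sel}(ii). Then, for $i=0,\dots,k-1$:
\begin{itemize}
\item if $i$ is even, write $Lz_i$ into $a$ and move to $B_8$;
\item if $i$ is odd, write $Lz_i$ into $b$ and move to $A_8$.
\end{itemize}
Finally, write $Lz_k$ into $a$ and play $0$ forever. The dial first drops below $1/10$ during this last descent, at a time $t_1\le2^{O(k+1)}L$.

\emph{Penalties.}
The period up to time $1000$ contributes $O(1)$ to $V$. When $\rho$ is at distance at least $0.01$ from a zone, the corresponding penalty has probability $O(e^{-t/100})$, which contributes $O(1)$ in total. After time $1000$, the dial comes closer than this to a zone only while travelling from one register to the other, or in the last descent.

On an upward trip only action $1$ is played, so only penalty~1 is possible. Register $b$ is constant, and by Lemma~\ref{lem:sel}(ii) we have $(a,b)=L(z_{i-1},z_i)+O(1)$ until $\rho$ exceeds $0.61$.

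On a downward trip only penalties~2 and~3 are possible, and $a$ is constant. Until $\rho$ drops below $0.39$ we have $(b,a)=L(z_{i-1},z_i)+O(1)$, where we put $z_{-1}=0$. The dial approaches $\Exit$ only in the last descent, when $a=Lz_k+O(1)$.

In each case, a condition whose report rules out the penalty holds with slack $\gamma L-O(1)\ge\gamma L/2$. By \eqref{eq:bits}, the penalty has probability $O(e^{-\gamma L/2})$. After time $2t_1$ the dial is far from all zones. By the choice of $L$,
\[
V(\infty)\le O(1)+2^{O(k+1)}Le^{-\gamma L/2}=O(1).
\]

\emph{Bonus.}
On the first downward trip, the dial spends time at least $0.03L$ in $[0.41,0.44]$. During this period $\Down$ holds with slack $L/100$ and $\Start(a)$ holds with slack $\gamma L/2$. Also, every cone of $\Next(b,a)$ has a form that is at most $-\gamma L/2$. The bonus therefore has probability at least $1/2$. Hence $Y(t)\ge\delta L/100-O(1)\ge\Lambda$ for all $t\ge t_1$.
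\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Apply Proposition~\ref{prop:amp} to the inspection game above, with $Q=\Gamma+\beta+3$. The numbers $|I|$, $|J|$ and $M$ do not depend on $w$, so neither does the size of $U_w$. Parts (a) and (c) follow from Lemma~\ref{lem:sound}. Part (b) follows from Lemma~\ref{lem:profit} with $\Lambda=100M$.
\end{proof}

\section{A computational lower bound for polynomial horizons}\label{sec:np}

The simulation above needs a horizon that is exponential in the number of machine steps. For polynomial horizons we use a different inspection game. The optimizer writes a truth assignment once, and the clauses are checked one after another as the dial descends.

\begin{theorem}\label{thm:np}
For every rational $\epsilon\in(0,1)$ there are a polynomial $P$ and a polynomial-time map from 3-CNF formulas $\varphi$ to zero-sum team games $U_\varphi$ with two optimizer actions, such that for all $\eta\in(0,1]$ and $T$:
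\begin{enumerate}
\item[(a)] If $\varphi$ is unsatisfiable, then $R^*(U_\varphi,\eta,T)\le1/\eta$.
\item[(b)] If $\varphi$ is satisfiable, then a pure strategy earns at least $(1-\epsilon)T-P(|\varphi|)/\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
By padding, assume that $\varphi$ has $n$ variables and $n$ clauses. Number the literals $l=1,\dots,2n$, write $\bar l$ for the negation of $l$, and let $h=1/(50n)$.

\textbf{The inspection game.}
The selector has an idle action at position $0.5$, and an action $l$ at position $0.75+lh$ for each literal. The inspector has three actions \emph{top}, \emph{middle} and \emph{bottom}, at positions $0.8$, $0.6$ and $0.1$. For each clause $i$ it also has an action $(i,\mathrm{fail})$, and an action $(i,l)$ for each literal $l$ of the clause, all at position $0.2+ih$. With $\Gamma=2(n+2)/h^2$, let
\[
F(x,\alpha,j)=-\Gamma(x-r_\alpha)^2-\Gamma(x-r_j)^2+\begin{cases}x\bigl(\mathbb 1[j=l]-\mathbb 1[j=\bar l]\bigr)&\text{if }\alpha=(i,l),\\0&\text{otherwise.}\end{cases}
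\]
The credit is $\delta$ for \emph{top}, $-1$ for the actions $(i,\mathrm{fail})$, and $0$ otherwise. Here $1/\delta$ is an integer of order $n^2$ with $\delta\le he^{-\kappa}/(2\kappa|I|)$.

The last term of $F$ adds $z_l(t)=\int_0^tx(\nu_l-\nu_{\bar l})$ to the score of $(i,l)$, and $z_{\bar l}=-z_l$. This term changes each score of either learner by at most $t$. By \eqref{eq:brier}, we have the following.
\begin{quote}
$(\ast)$ Suppose that the squared distance from $\rho$ to an action exceeds the squared distance to another action of the same learner by at least $h^2/2$. Then the first action trails the second in score by at least $nt$, and has probability at most $\kappa e^{-nt}$.
\end{quote}
In particular, if $\rho$ is within $h/4$ of one of a learner's positions, then $(\ast)$ applies to all actions of that learner at other positions.

\textbf{Unsatisfiable formulas.}
Let $\rho(t)<1/10$. Let $t_0$ be the last time before $t$ with $\rho\ge0.6$, or $0$ if there is none. On $[t_0,t]$, $(\ast)$ applies to \emph{top} and to all of the selector's literals. So \emph{top} earns credit at most $\delta(t_0+\kappa)$ on $[0,t]$, and each $z_l$ changes by at most $\kappa$ on $[t_0,t]$.

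Suppose that $t_0>0$. Since $z_{\bar l}=-z_l$, some assignment makes all literals with $z_l(t_0)>0$ true. It falsifies a clause $i$, and the literals of this clause have $z_l\le\kappa$ throughout $[t_0,t]$. By \eqref{eq:cross}, the dial spends time at least $ht_0/2$ within $h/4$ of position $0.2+ih$ during $[t_0,t]$. At those times $(i,\mathrm{fail})$ trails no action by more than $\kappa$, so its probability is at least $e^{-\kappa}/(\kappa|I|)$. The resulting loss of credit is at least $\delta t_0$. Whether or not $t_0>0$, we get $Y(t)\le\delta\kappa\le1$, so the game is sound.

\textbf{Satisfiable formulas.}
Fix a satisfying assignment and a large number $L$. The optimizer visits the positions of the true literals in decreasing order, holding at the first one from time $0$. It holds at each for time $L$, rounded up to a multiple of $\Delta$, and then plays $0$ forever. The dial first drops below $1/10$ in this last descent, at a time $t_1=O(nL)$.

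After time $200n$, holding keeps $\rho$ within $h/4$ of the target. The moves use only action $0$ and do not change any $z_l$. By $(\ast)$, every true literal therefore has $z_l\ge L/2-O(n)$ throughout the last descent. During the first hold, \emph{top} earns credit at least $\delta(L-O(n))$.

It remains to bound the cost of the actions $(i,\mathrm{fail})$. By $(\ast)$, they cost $O(n)$ before the last descent and $O(1)$ after $t_1$. In between, each of them trails some action $(i,l)$ by $L/2-O(n)$, so together they cost at most $O(nt_1)\,e^{-L/2+O(n)}$. Thus for every $\Lambda\ge1$, some $L=\mathrm{poly}(n)\cdot\Lambda$ makes the game $(\Lambda,O(nL))$-profitable.

Finally, apply Proposition~\ref{prop:amp} with $Q=O(\Gamma)$. For fixed $\epsilon$, both $M$ and $\tau$ are polynomial in $n$.
\end{proof}

\begin{corollary}\label{cor:np}
Fix $\epsilon\in(0,1/2)$ and a rational $a\in[0,1)$, and let $\eta=T^{-a}$. Given a game and $T$ in unary, it is NP-hard to distinguish $R^*\ge(1-\epsilon)T$ from $R^*\le\epsilon T$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a strategy that earns at least $\epsilon T$ against MWU whenever $(1-\epsilon)T$ is attainable.
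\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:np} with a rational gap parameter of at most $\epsilon/2$, and assume that $P\ge3$. Choose a polynomially bounded $T$ with $T^{1-a}\ge2P(|\varphi|)/\epsilon$. Then $R^*\ge(1-\epsilon)T$ if $\varphi$ is satisfiable, and $R^*\le\epsilon T/2$ otherwise.

For the second claim, the utility of a given strategy against MWU can be evaluated to within $1$ in polynomial time. Indeed, each round amplifies numerical errors in the historical rewards by at most a constant factor, so polynomially many bits of precision suffice. Since $\epsilon T\ge6$, evaluating the algorithm's output would decide satisfiability.
\end{proof}

\section{Conclusion and future directions}

We showed that the tractability of zero-sum planning against multiplicative weights depends on there being one learner. Against a team of two, no algorithm approximates the optimal long-run utility, even for games of a fixed size in which the optimizer has two actions. For polynomial horizons and growing games, a nearly maximal gap is NP-hard to detect.

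Several questions remain. Our registers depend on exact cancellations, and it would be interesting to know whether the long-run utility can be approximated after a small random perturbation of the game. Our games also contain a pair of actions in which the team can be trapped. Does the problem become decidable if, against each fixed strategy of the optimizer, all equilibria of the team are equally good? Finally, one can ask how small $m_1$ and $m_2$ can be made, and which other learning algorithms admit a construction like that of Proposition~\ref{prop:amp}.

\end{document}
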